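\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\per}{\mathrm{per}}

\title{Minimax estimation of the variogram scale parameter of a Gaussian process with a rough remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the scale parameter of the variogram of a Gaussian process with stationary increments and known smoothness, from $n$ observations with spacing $\delta$. Aza\"is, Bachoc, Lagnoux and Nguyen proved that quadratic variation estimators are asymptotically normal at rate $n^{-1/2}$ when the remainder of the variogram is small and has two or three controlled derivatives. We replace these assumptions by a necessary and sufficient condition, and we determine the best possible accuracy for rougher remainders. Suppose that the leading term has exponent $s$ and that the remainder has H\"older order $\kappa\geq0$, with a constant of size $|h|^\beta$ at lag $h$. Then the minimax rate is $n^{-1/2}+\delta^{(\kappa+\beta-s)/(1+2\beta_+)}$, with no logarithmic factor, and quadratic variations attain it. In particular, no power bound on the size of the remainder alone allows any estimator to reach the rate $n^{-1/2}$. We also find exactly when the Cram\'er--Rao bound can be attained over these classes.
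\end{abstract}

\section{Introduction}

\paragraph{General context}
Let $X$ be a centered Gaussian process on $\R$ with stationary increments and semi-variogram $V(h)=\frac12\E[(X(t+h)-X(t))^2]$. The roughness of its paths and the size of Kriging errors on dense designs are governed by the behavior of $V$ at zero. We assume that
\begin{equation}\label{eq:exp}
V^{(2D)}(h)=V^{(2D)}(0)+(-1)^DC|h|^s+r(h),\qquad r(h)=o(|h|^s)\quad\text{as }h\to0,
\end{equation}
where the integer $D\geq0$ and the exponent $s\in(0,2)$ are known. The goal is to estimate $C>0$ from $X(\delta),\dots,X(n\delta)$. The remainder $r$ is an unknown function.

\paragraph{Framework and motivation}
Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} study a moment estimator $C_{a,n}$, built from the quadratic variation of $X$ along a finite sequence $a$. For $\delta=n^{-\alpha}$ with $0<\alpha\leq1$, their main theorem states that $\sqrt n(C_{a,n}/C-1)$ has a centered normal limit. Besides \eqref{eq:exp}, it uses the following assumptions, in which $d=2$ if $s<3/2$ and $d=3$ otherwise:
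\begin{itemize}
\item[$(\mathcal H_0)$] $V$ is $C^\infty$ away from zero;
\item[$(\mathcal H_2)$] $r^{(d)}(h)=O(|h|^{\beta'})$ over the observed lags, with $s-d<\beta'<-1/2$;
\item[$(\mathcal H_3)$] $r(h)=o(|h|^{s+1/(2\alpha)})$ as $h\to0$.
\end{itemize}
Assumption $(\mathcal H_3)$ controls the bias. The other two concern lags far from the origin, although $C$ is a local quantity. It is natural to ask whether they are needed by the proof, by the estimator, or by the problem itself.

\paragraph{State of the art}
Central limit theorems for such variations were obtained in \cite{GL,IL,KW}. The closest work on optimal rates is that of Lang and Roueff \cite{LR}, for $D=0$ and $\delta=1/n$. For remainders of order $|h|^{s+\gamma}$ up to a polynomial, they show that $s$ cannot be estimated faster than $n^{-\min(1/2,\gamma)}$. They attain this rate when $r$ has enough additional H\"older or Besov regularity. The journal version of \cite{ABLN} adds minimax upper bounds for $C$.

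Efficient estimators are known for self-similar noises \cite{FT}. Recently, Castruccio obtained central limit theorems \cite{Ca1} and efficiency of maximum likelihood \cite{Ca2} for stationary fields whose spectral density has a pointwise power-law expansion. Condition \eqref{eq:exp} is much weaker: it does not even imply that a spectral density exists. To our knowledge, the minimax rate for rough remainders has not been determined.

\paragraph{Contributions of the paper}
We first give a necessary and sufficient condition for the central limit theorem of \cite{ABLN} (Theorem \ref{th:clt}).

Our main result is Theorem \ref{th:main}. It gives the minimax risk, up to constants, over a two-parameter scale of classes of remainders, for all $D$ and $s$ and in both infill and mixed asymptotics. The estimator $C_{a,n}$ is rate optimal on this scale. If one only knows that $r(h)=O(|h|^{s+\gamma})$, the optimal rate for $\delta=1/n$ is
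\[
n^{-\gamma/(2s+2\gamma+1)},
\]
which is always slower than $n^{-\min(1/2,\gamma)}$. For instance, the information $V(h)=C|h|+O(h^2)$ yields the rate $n^{-1/5}$. Moreover, for every estimator the slow rate occurs along a subsequence for one fixed process (Theorem \ref{th:fixed}). So $(\mathcal H_0)$ and $(\mathcal H_2)$ cannot simply be dropped, whatever the method.

Finally, Theorem \ref{th:eff} characterizes the classes over which the Cram\'er--Rao variance $2C^2/n$ is attainable. On these classes, a single quadratic variation of slowly growing length attains it.

\paragraph{Organization of the paper}
Section \ref{sec:set} introduces the classes and the notation. Section \ref{sec:qv} contains the limit theorem and the minimax rates. Section \ref{sec:eff} deals with efficiency, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{General setting and assumptions}\label{sec:set}

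\subsection{Assumptions on the process}

Throughout, $V$ is of class $C^{2D}$ and satisfies \eqref{eq:exp}. We call this assumption $(\mathcal H_1)$ and put $\nu=2D+s$. Let
\[
\nabla_ug(h)=g(h+u)-2g(h)+g(h-u).
\]
Fix an integer $m\geq1$ and two real numbers $\kappa\in[0,2m]$ and $\beta$ such that
\[
\gamma:=\kappa+\beta-s>0 .
\]
We measure the remainder by the seminorm
\begin{equation}\label{eq:norm}
\|r\|_*=\sup_{u>0,\ h\in\R}\frac{|\nabla_u^mr(h)|}{u^\kappa(|h|+u)^\beta}.
\end{equation}
Its finiteness is a fractional version of the bound $r^{(\kappa)}(h)=O(|h|^\beta)$.

For $K>0$, let $\mathcal P(K)$ be the class of centered Gaussian processes with stationary increments that satisfy $(\mathcal H_1)$ for some $C>0$, with $\|r\|_*\leq KC$. The minimax risk is
\[
\mathcal R_n=\inf_{\widehat C}\ \sup_{X\in\mathcal P(K)}\E\big[(\widehat C/C-1)^2\big],
\]
where $\widehat C$ runs over all measurable functions of $X(\delta),\dots,X(n\delta)$. With $\beta_+=\max(\beta,0)$, set
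\begin{equation}\label{eq:psi}
\psi=(K\delta^\gamma)^{2/(1+2\beta_+)} .
\end{equation}
We write $\psi_n$ when $\delta=\delta_n$. The constants implied by $\lesssim$ and $\gtrsim$ depend only on $(D,s,m,\kappa,\beta)$, and on $a$ when a fixed sequence $a$ is involved.

\subsection{Examples}\label{sec:ex}

\begin{itemize}
\item \emph{No regularity.} Take $m=1$, $\kappa=0$ and $\beta=s+\gamma$. Since $\nabla_ur(0)=2r(u)$, the class defined by $|r(h)|\leq KC|h|^{s+\gamma}$ for all $h$ lies between $\mathcal P(2K)$ and $\mathcal P(4K)$.
\item \emph{Uniform regularity.} For $\beta=0$ and $s<\kappa<2m$, \eqref{eq:norm} is the H\"older--Zygmund seminorm of order $\kappa$.
\item \emph{The Mat\'ern model} with non-integer smoothness. For some $c$, we have $r(h)-ch^2=O(|h|^{s+2})$ and $r^{(4)}(h)=O(|h|^{s-2})$ on $\R\setminus\{0\}$. One can take $m=2$, $\kappa=4$ and $\beta=s-2$.
\end{itemize}

\subsection{Discrete $a$-differences}\label{sec:diff}

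Let $a=(a_0,\dots,a_{L-1})$ be a non-zero real sequence and let $\hat a(\omega)=\sum_ja_je^{ij\omega}$. The order $M$ of $a$ is the multiplicity of the zero of $\hat a$ at the origin. As in \cite{ABLN}, we always assume that
\[
M>D+s/2+1/4 .
\]
Put $n'=n-L+1$ and $\Delta_{a,i}(X)=\sum_ja_jX((i+j)\delta)$ for $1\leq i\leq n'$.

Let $V_0(h)=(-1)^D|h|^\nu/((s+1)\cdots(s+2D))$, and let $R$ be obtained by integrating $r$ from zero $2D$ times. Then $V-CV_0-R$ is a polynomial of degree at most $2D$. Hence
\[
\Cov(\Delta_{a,i}(X),\Delta_{a,i+k}(X))=-\sum_{j,l}a_ja_lV((k+j-l)\delta)=C\delta^\nu\big(\rho_a(k)+e_{a,\delta}(k)\big),
\]
where
\[
\rho_a(k)=-\sum_{j,l}a_ja_lV_0(k+j-l),\qquad
e_{a,\delta}(k)=-\frac1{C\delta^\nu}\sum_{j,l}a_ja_lR((k+j-l)\delta).
\]
Define $f(\omega)=c_s|\omega|^{-1-\nu}$, with $c_s>0$ chosen so that
\begin{equation}\label{eq:f}
\int_\R(1-\cos h\omega)\,\omega^{2D}f(\omega)\,d\omega=|h|^s .
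\end{equation}
For a function $g$, write $g^\per=\sum_{l\in\Z}g(\cdot+2\pi l)$.

\begin{lemma}\label{lem:cov}
\begin{enumerate}
\item[(i)] We have $\rho_a(k)=\int_{-\pi}^\pi e^{ik\omega}|\hat a(\omega)|^2f^\per(\omega)\,d\omega$. Moreover $\rho_a(0)>0$ and $\rho_a\in\ell^2(\Z)$.
\item[(ii)] For fixed $k$, $e_{a,\delta}(k)\to0$ as $\delta\to0$.
\item[(iii)] Let $M\geq D+m$, and write $|\hat a(\omega)|^2=(2-2\cos\omega)^{D+m}\sum_jb_je^{ij\omega}$. For $X\in\mathcal P(K)$,
\[
|e_{a,\delta}(k)|\leq\|b\|_1L^{\beta_+}K\delta^\gamma(1+|k|)^{\beta_+}.
\]
\end{enumerate}
\end{lemma}

\section{Quadratic $a$-variations}\label{sec:qv}

\subsection{Definition and central limit theorem}

The estimator of \cite{ABLN}, normalized here by $n'$ instead of $n$, and its limiting variance are
\[
C_{a,n}=\frac{1}{n'\delta^\nu\rho_a(0)}\sum_{i=1}^{n'}\Delta_{a,i}(X)^2,\qquad
v_a=\frac{2}{\rho_a(0)^2}\sum_{k\in\Z}\rho_a(k)^2 .
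\]

\begin{theorem}[Central limit theorem]\label{th:clt}
Assume only $(\mathcal H_1)$, and let $\delta_n\to0$. Then $\sqrt n(C_{a,n}/C-1)$ converges in distribution to $\mathcal N(0,v_a)$ if and only if
\begin{equation}\label{eq:iff}
n\,e_{a,\delta_n}(0)^2+\sum_{|k|<n'}\Big(1-\frac{|k|}{n'}\Big)e_{a,\delta_n}(k)^2\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{rmk}
This contains the theorem of \cite{ABLN}. Indeed, $(\mathcal H_3)$ makes the first term tend to zero. Under $(\mathcal H_0)$ and $(\mathcal H_2)$, formula \eqref{eq:diff} below gives $e_{a,\delta}(k)=O(\delta^{d+\beta'-s}|k|^{\beta'})$ for $2L<|k|<n'$. Lemma \ref{lem:cov}(ii) handles the other lags.
\end{rmk}

\subsection{Main results on the minimax rate}

\begin{theorem}[Minimax risk]\label{th:main}
Let $a$ have order $M\geq D+m$. For all $n\geq2L$ and all $K,\delta>0$ with $K\delta^\gamma\leq1$,
\[
\frac1n+\psi\ \lesssim\ \mathcal R_n\ \leq\ \sup_{X\in\mathcal P(K)}\E\big[(C_{a,n}/C-1)^2\big]\ \lesssim\ \frac1n+\psi .
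\]
The lower bound still holds if $\mathcal P(K)$ is restricted to stationary processes that satisfy $(\mathcal H_0)$.
\end{theorem}

The estimator does not use $\kappa$, $\beta$ or $K$. The proof of the upper bound uses \eqref{eq:norm} only for $|h|+mu\leq n\delta$. So the theorem also holds for the larger class in which the remainder is constrained only over the observed lags.

The least favorable processes in Theorem \ref{th:main} depend on $n$, whereas the theorem of \cite{ABLN} concerns a fixed process. The next result shows that fixing the process does not help.

\begin{theorem}[Lower bound for a fixed process]\label{th:fixed}
Fix $K$ and let $\delta_n\to0$. For any estimators $\widehat C_n$ and any positive numbers $\epsilon_n=o(\sqrt{\psi_n})$, there is a stationary $X\in\mathcal P(K)$ such that
\[
\limsup_{n\to\infty}\PP\big(|\widehat C_n-C|\geq\epsilon_n\big)\geq1/4 .
\]
\end{theorem}

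Applying both theorems to the first example of Section \ref{sec:ex} gives the following.

\begin{cor}\label{cor:local}
Let $\delta_n=n^{-\alpha}$ with $0<\alpha\leq1$, and fix $\gamma,K>0$. Over the class $|r(h)|\leq KC|h|^{s+\gamma}$, the minimax risk has exact order $n^{-2\alpha\gamma/(2s+2\gamma+1)}$. For any estimators $\widehat C_n$, there is a stationary process satisfying $(\mathcal H_1)$ and $(\mathcal H_3)$ for which $\sqrt n(\widehat C_n-C)$ is not tight.
\end{cor}

\subsection{Comparison with known results}

Theorem \ref{th:clt} is elementary. It is in the spirit of the criteria of Viitasaari \cite{Vi} for quadratic variations of general Gaussian sequences.

For $\beta\leq0$, the term $\psi$ is a squared bias. The rate then has the form found by Lang and Roueff \cite{LR} for $s$, and we claim only its extension to the present setting.\footnote{Our account of \cite{LR} rests on its abstract and on the summary in \cite{ABLN}. Our detailed comparisons with \cite{ABLN} refer to the arXiv version.}

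The new regime is $\beta>0$. There $\psi$ is a variance, and it is much larger than the squared bias $K^2\delta^{2\gamma}$. The class contains processes for which a fixed fraction of $C$ is carried, on the sampling grid, by only about $1/\psi$ random sinusoids. Further observations on that grid cannot reveal more than the amplitudes of these sinusoids. To build such processes, we replace part of the spectrum by few atoms while changing the variogram very little. The tool is the partial coloring method of discrepancy theory \cite{Sp,LM}, which avoids the logarithmic loss of a union bound.

\section{Efficiency}\label{sec:eff}

Clearly $v_a\geq2$, and $2$ is the Cram\'er--Rao bound when the covariance is known up to its scale. The numerical study in \cite{ABLN} indicates that aggregating several sequences brings the variance close to $2$. One approximately whitening sequence suffices, as in Whittle's method.

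\begin{lemma}\label{lem:white}
There are sequences $a^{(\ell)}$, $\ell\geq1$, of order $D+\max(m,2)$ and depending only on $(D,s,m)$, such that $\rho_{a^{(\ell)}}\to\mathbf 1_{\{0\}}$ in $\ell^2(\Z)$. In particular $v_{a^{(\ell)}}\to2$.
\end{lemma}

Let $\Lambda_\ell$ be the value of $L+\|b\|_1$ for $a^{(\ell)}$, with $b$ as in Lemma \ref{lem:cov}(iii).

\begin{theorem}[Attainability of the Cram\'er--Rao bound]\label{th:eff}
Fix $K$ and let $\delta_n\to0$. Then
\[
n\mathcal R_n\to2\quad\text{if and only if}\quad n\psi_n\to0 .
\]
In that case, let $\ell_n\to\infty$ so slowly that $\Lambda_{\ell_n}=o(n)$ and $\Lambda_{\ell_n}^2n\psi_n\to0$. Then $\sqrt n(C_{a^{(\ell_n)},n}/C-1)$ converges to $\mathcal N(0,2)$, in distribution and with its second moment, uniformly over $\mathcal P(K)$.
\end{theorem}

For $\delta_n=n^{-\alpha}$ there are therefore three cases.
\begin{itemize}
\item If $\alpha\gamma>1/2+\beta_+$, efficient estimation is possible. Any $\ell_n\to\infty$ with $\Lambda_{\ell_n}=O(\log n)$ works for all these classes at once.
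\item If $\alpha\gamma=1/2+\beta_+$, the rate $n^{-1/2}$ is attainable but the constant $2$ is not.
\item If $\alpha\gamma<1/2+\beta_+$, the optimal rate is $n^{-\alpha\gamma/(1+2\beta_+)}$.
\end{itemize}
For $\alpha=1$ and $\beta\geq0$, the threshold is $\kappa=s+1/2$, whatever the value of $\beta$.

\section{Conclusion}\label{sec:conc}

The accuracy with which the local parameter $C$ can be estimated depends on the regularity of the variogram away from the origin. On the classes $\mathcal P(K)$, quadratic variations lose the rate $n^{-1/2}$ only when every estimator does, and they remain rate optimal. With long sequences they are efficient whenever efficiency is possible. We have not determined the exact minimax constant when $n\psi_n\not\to0$, nor the corresponding rates for unknown $s$ or for random fields.

\appendix
\section{Proofs}

\subsection{Proof of the result of Section \ref{sec:diff}}

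\begin{proof}[Proof of Lemma \ref{lem:cov}]
Factor $|\hat a|^2$ as in (iii), taking $m=1$ for the proof of (i). Then $b_j=0$ for $|j|>L-1-D-m$. Let $U$ be the sum of $2D$ independent uniform variables on $[-1/2,1/2]$. For $g$ of class $C^{2D}$, we have $\nabla_\delta^Dg(h)=\delta^{2D}\E[g^{(2D)}(h+\delta U)]$. Therefore
\begin{equation}\label{eq:diff}
\sum_{j,l}a_ja_l\,g((k+j-l)\delta)=(-1)^{D+m}\delta^{2D}\sum_jb_j\,\E\big[\nabla_\delta^mg^{(2D)}((k+j+U)\delta)\big].
\end{equation}

Take $g=V_0$ and $\delta=1$. By \eqref{eq:f} and $\E[e^{i\omega U}]=((2-2\cos\omega)/\omega^2)^D$, we get $\rho_a(k)=\int_\R e^{ik\omega}|\hat a|^2f$. This is the formula in (i). On $[-\pi,\pi]$ we have $|\hat a|^2f^\per\lesssim|\omega|^{2M-1-\nu}$, which is square integrable because $M>\nu/2+1/4$. This proves (i).

Item (ii) follows from $R(h)=o(|h|^\nu)$. For (iii), take $g=R$ in \eqref{eq:diff} and use $1+|k+j+U|\leq L(1+|k|)$.
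\end{proof}

\subsection{Preliminary results}

The first lemma is a standard argument on Gaussian quadratic forms; compare \cite{IL}.

\begin{lemma}\label{lem:qf}
Let $\rho\in\ell^2(\Z)$ be even and non-zero. Let $(Y_{n,i})_{i\leq n'}$ be centered stationary Gaussian vectors with covariance functions $\sigma_n$. Assume that $n'\to\infty$ and $\sum_k(1-|k|/n')_+(\sigma_n(k)-\rho(k))^2\to0$. Then $(n')^{-1/2}\sum_i(Y_{n,i}^2-\sigma_n(0))$ converges to $\mathcal N(0,2\|\rho\|_2^2)$, in distribution and with its variance.
\end{lemma}

\begin{proof}
Let $\Gamma_n$ and $T_n$ be the $n'\times n'$ Toeplitz matrices of $\sigma_n$ and $\rho$. In Frobenius norm, $\|\Gamma_n-T_n\|_F^2=o(n')$ and $\|T_n\|_F^2\sim n'\|\rho\|_2^2$. Also $\|T_n\|_{op}\leq\sum_{|k|<n'}|\rho(k)|=o(\sqrt{n'})$, by the Cauchy--Schwarz inequality applied to the tail of $\rho$. Hence $\|\Gamma_n\|_F^2\sim n'\|\rho\|_2^2$ and $\|\Gamma_n\|_{op}=o(\|\Gamma_n\|_F)$. The sum is a combination of independent centered $\chi^2_1$ variables, weighted by the eigenvalues of $\Gamma_n$. Lyapunov's theorem applies.
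\end{proof}

We use the partial coloring lemma of Lovett and Meka. The statement below follows from \cite[Theorem 4]{LM} with starting point $0$, by letting the approximation parameter tend to zero and using compactness.

\begin{lemma}[Lovett and Meka]\label{lem:LM}
Consider finitely many vectors $z_k\in\R^p$ and thresholds $c_k\geq0$ with $\sum_ke^{-c_k^2/16}\leq p/16$. There is $x\in[-1,1]^p$, with at least $p/2$ coordinates in $\{-1,1\}$, such that $|\langle x,z_k\rangle|\leq c_k\|z_k\|_2$ for all $k$.
\end{lemma}

It yields a positive quadrature rule whose error is controlled at all frequencies. Repeated removal of light atoms by partial coloring is a known sparsification device; see \cite{Ma,RR}.

\begin{lemma}\label{lem:quad}
Let $\beta>0$, let $N\geq\beta$ be an integer, and let $\mu$ be a probability measure on $[1/2,1]$. There is a probability measure $\tilde\mu$, carried by at most $64(N+m)$ points of $[1/2,1]$, such that the function $Q(y)=\int\cos(y\xi)\,(\tilde\mu-\mu)(d\xi)$ satisfies
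\[
\|Q\|_*\lesssim N^{-1/2-\beta}.
\]
\end{lemma}

\begin{proof}
\textbf{1)} Put $c_k=(32\log(1+k/N))^{1/2}$. We construct $\tilde\mu$ such that
\begin{equation}\label{eq:quad}
\int\xi^l\,d(\tilde\mu-\mu)=0\quad(0\leq l<N+2m),\qquad |Q(k)|\leq\frac{4c_k}{\sqrt N}\quad(k=1,2,\dots).
\end{equation}
The probability measures carried by at most $64(N+m)$ points of $[1/2,1]$ form a weakly compact set. So it suffices to treat a finitely supported $\mu$ and finitely many $k$.

Start from $\mu$, and suppose that the current measure has $P>64(N+m)$ atoms. Its $p=\lceil P/2\rceil$ lightest atoms $\xi_i$ have weights $w_i\leq2/P$. Apply Lemma \ref{lem:LM} to the $N+2m$ vectors $(w_i\xi_i^l)_i$ with threshold $0$, and to the vectors $(w_i\cos k\xi_i)_i$ with thresholds $c_k$. This is allowed because
\[
N+2m+\sum_{k\geq1}(1+k/N)^{-2}\leq2N+2m\leq p/16 .
\]
Changing $x$ into $-x$ if necessary, at least $P/8$ coordinates of $x$ equal $-1$. Replace each $w_i$ by $w_i(1+x_i)$. The new measure is non-negative and has at most $7P/8$ atoms. Its moments of order less than $N+2m$, including its mass, are unchanged. The integral of $\cos k\xi$ changes by at most $2c_k/\sqrt P$.

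Repeat until at most $64(N+m)$ atoms remain. The total change is at most
\[
2c_k(64N)^{-1/2}\big/\big(1-\sqrt{7/8}\big)\leq4c_k/\sqrt N ,
\]
which proves \eqref{eq:quad}.

\textbf{2)} We claim that
\begin{equation}\label{eq:Q}
|Q(y)|+|Q^{(2m)}(y)|\lesssim N^{-1/2}(|y|/N)^\beta,\qquad y\in\R .
\end{equation}
For $|y|\leq N/(2e)$, expand $\cos(y\xi)$ up to degree $N-1$ and use the vanishing moments. Both $|Q(y)|$ and $|Q^{(2m)}(y)|$ are then at most
\[
2|y|^N/N!\leq2(e|y|/N)^N\leq2^{1+\beta-N}(e|y|/N)^\beta .
\]

For $|y|>N/(2e)$, take a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson's formula gives $e^{iy\xi}=\sum_k\varphi(y-k)e^{ik\xi}$ for $|\xi|\leq1$. Hence $Q(y)=\sum_{k\in\Z}Q(k)\varphi(y-k)$. By \eqref{eq:quad},
\[
|Q(k)|\lesssim N^{-1/2}(1+|k|/N)^\beta\leq N^{-1/2}(1+|y|/N)^\beta(1+|y-k|)^\beta .
\]
The rapid decay of $\varphi$ and $\varphi^{(2m)}$ gives \eqref{eq:Q}.

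\textbf{3)} The quantity $|\nabla_u^mQ(h)|$ is bounded both by $4^m\sup|Q|$ and by $u^{2m}\sup|Q^{(2m)}|$, with suprema over $[h-mu,h+mu]$. Since $\min(1,u^{2m})\leq u^\kappa$, the lemma follows from \eqref{eq:Q}.
\end{proof}

\paragraph{Spectral notation}
We identify a function with the measure of which it is the density. Call an even signed measure $G$ on $\R\setminus\{0\}$ \emph{tame} if
\[
|G|(\{x<|\omega|\leq2x\})\lesssim x^{-\nu}\quad\text{for all }x>0 .
\]
For such a measure, put
\[
r_G(h)=(-1)^D\int(1-\cos h\omega)\,\omega^{2D}G(d\omega),\qquad\|G\|_*=\|r_G\|_* .
\]
Summing over dyadic bands gives $|r_G(h)|\lesssim|h|^s$. If $G$ also has bounded support, then $r_G$ is $C^\infty$ and $r_G(h)=O(h^2)$.

Suppose that $F=Cf+G$ is a finite non-negative measure, with $G$ tame and $r_G(h)=o(|h|^s)$. By \eqref{eq:f}, the stationary process with covariance $\int e^{ih\omega}F(d\omega)$ satisfies $(\mathcal H_1)$, with scale $C$ and remainder $r_G$.

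For $\lambda>0$, define the dilation $G^\lambda(B)=\lambda^\nu G(\lambda B)$. It preserves tameness and fixes $f$. Since $r_{G^\lambda}(h)=\lambda^sr_G(h/\lambda)$,
\begin{equation}\label{eq:dil}
\|G^\lambda\|_*=\lambda^{-\gamma}\|G\|_* .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $g$ be an even $C^\infty$ function that vanishes near $0$ and equals $f$ outside a bounded set. Assume that $\int\omega^{2D+2m+2k}(g-f)\,d\omega=0$ for all integers $0\leq k<\beta/2$; this condition is void if $\beta\leq0$. Then $\|g-f\|_*<\infty$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on $g$. The function $r=r_{g-f}$ is smooth and even, and $|r(y)|\lesssim|y|^s$. The moment conditions give $|r^{(2m)}(y)|\lesssim|y|^{\beta_+}$ for $|y|\leq m$.

Next, $r(y)=r_g(y)-(-1)^D|y|^s$. Up to sign and an additive constant, $r_g$ is the Fourier transform of a smooth function that equals $c_s|\omega|^{-1-s}$ for large $|\omega|$. By repeated integration by parts, the derivatives of $r_g$ decay rapidly at infinity. So $|r^{(2m)}(y)|\lesssim|y|^{s-2m}$ for $|y|\geq1/3$.

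Let $t=|h|+u$. If $t\leq1$, then $|\nabla_u^mr(h)|\lesssim u^{2m}t^{\beta_+}\leq u^\kappa t^\beta$. If $t>1$, then
\[
|\nabla_u^mr(h)|\lesssim u^{2m}t^{s-2m}\leq u^\kappa t^{s-\kappa}\leq u^\kappa t^\beta .
\]
Here the first inequality comes from the bound on $r^{(2m)}$ when $|h|\geq2mu$, and from the bound on $r$ otherwise.
\end{proof}

\paragraph{A reference spectral density}
Fix a smooth even $\zeta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $g=f\cdot(1-\zeta(\cdot/\eta))$, the finitely many moments in Lemma \ref{lem:cut} tend to zero with $\eta$. Since the monomials are linearly independent, these moments can be cancelled by adding a combination of fixed smooth even functions supported in $1/2\leq|\omega|\leq1$, with coefficients tending to zero.

Fixing $\eta\leq1/4$ small enough, we obtain an even function $f_\star$ such that
\[
0\leq f_\star\leq2f,\quad f_\star=0\text{ for }|\omega|\leq\eta,\quad f_\star=f\text{ for }|\omega|\geq1,\quad\|f_\star-f\|_*<\infty .
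\]
Define $\lambda_0$ by $K\lambda_0^\gamma=\max(1,4\|f_\star-f\|_*)$, and let $f_0$ be the dilation $f_\star^{\lambda_0}$. By \eqref{eq:dil},
\begin{equation}\label{eq:f0}
\|f_0-f\|_*\leq K/4 .
\end{equation}
The density $f_0$ does not depend on $\delta$. The lower bounds rest on the following perturbations of it.

\begin{prop}\label{prop:two}
Let $K\delta^\gamma\leq1$. There are $t_0,t_1\in[0,1]$ with $t_1-t_0\gtrsim\sqrt\psi$, and tame measures $H_0,H_1$, with the following properties for $i=0,1$.
\begin{enumerate}
\item[(a)] $f_0+H_i\geq0$, and $H_i$ vanishes on $|\omega|<\eta/(2\lambda_0)$.
\item[(b)] $H_i-t_if$ has bounded support, and $\|H_i-t_if\|_*\leq K/2$.
\item[(c)] The map $k\mapsto\int e^{\mathrm ik\delta\omega}H_i(d\omega)$, $k\in\Z$, is the covariance of a centered stationary Gaussian sequence $Z_i$. The total variation distance between the laws of $Z_0$ and $Z_1$ is at most $1/2$.
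\end{enumerate}
\end{prop}

\begin{proof}
A dilation replaces $(\delta,K,\lambda_0)$ by $(1,K\delta^\gamma,\lambda_0/\delta)$ and preserves $\psi$. So we assume that $\delta=1$ and $K\leq1$. Then $\lambda_0\geq1$, and $f_0=f$ for $|\omega|\geq1$.

\textbf{1) A perturbation that is invisible on the grid.} Take a smooth even $\phi\geq0$, supported in $1\leq|\omega|\leq8$, with $\phi^\per=1$. It exists because $7>2\pi$. Put
\[
f_1=(1-\zeta)f,\qquad G=f_1-\phi f_1^\per .
\]
Then $G^\per=0$, so that
\begin{equation}\label{eq:alias}
\int e^{ik\omega}G(\omega)\,d\omega=0,\qquad k\in\Z .
\end{equation}
The function $G$ is smooth and even, vanishes on $[-1,1]$, and equals $f$ for $|\omega|\geq8$. Hence there is $\tau\in(0,1]$, independent of $K$, with $\tau|G|\leq f_0$.

\textbf{2) The case $\beta\leq0$.} Lemma \ref{lem:cut} gives $\|G-f\|_*<\infty$. Take
\[
t_0=0,\qquad t_1=K\min\big(\tau,1/(2\|G-f\|_*)\big),\qquad H_i=t_iG .
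\]
Since $\sqrt\psi=K$, all the claims hold, with $Z_0=Z_1=0$.

\textbf{3) The case $\beta>0$: discretization.} The function
\[
g=f_0-G=(f_0-f_1)+\phi f_1^\per
\]
satisfies $0\leq g\lesssim f$ and is supported in $\eta/\lambda_0\leq|\omega|\leq8$. Let $J$ be the largest integer with $2^{-J}\geq\eta/\lambda_0$, so that $J\lesssim1+\log(1/K)$. For $-3\leq j\leq J$, set
\[
I_j=(2^{-j-1},2^{-j}],\qquad w_j=\int_{I_j}\omega^{2D}g(\omega)\,d\omega\lesssim2^{js}.
\]
Discard the bands with $w_j=0$. Let $\mu_j$ be the image of $w_j^{-1}\omega^{2D}g\mathbf 1_{I_j}$ under $\omega\mapsto2^j\omega$. For a parameter $N>0$, apply Lemma \ref{lem:quad} to $\mu_j$ with the integer
\[
N_j=\big\lceil N2^{-j\gamma/(1+2\beta)}+\beta\big\rceil .
\]
This gives $\tilde\mu_j$ and $Q_j$.

Let $\tilde g$ be the even atomic measure such that, on $(0,\infty)$, $\omega^{2D}\tilde g$ is the sum of the images of the $w_j\tilde\mu_j$ under $\xi\mapsto2^{-j}\xi$. It is non-negative and tame, and it vanishes on $|\omega|<\eta/(2\lambda_0)$. Since $\mu_j$ and $\tilde\mu_j$ have the same mass,
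\[
r_{\tilde g-g}(h)=2(-1)^{D+1}\sum_jw_jQ_j(2^{-j}h).
\]
Consequently,
\[
\|\tilde g-g\|_*\lesssim\sum_j2^{js}2^{-j(\kappa+\beta)}N_j^{-1/2-\beta}\leq N^{-1/2-\beta}\sum_{j\geq-3}2^{-j\gamma/2}.
\]
Put $H=G+\tilde g=f_0+(\tilde g-g)$, and let $q$ be the number of atoms of $\tilde g$. By \eqref{eq:f0}, there is a constant $A$, independent of $K$ and $N$, such that
\begin{equation}\label{eq:H}
\|H-f\|_*\leq K/4+AN^{-1/2-\beta},\qquad q\leq A\big(N+1+\log(1/K)\big).
\end{equation}

\textbf{4) The case $\beta>0$: conclusion.} Take $N=(4A)^{2/(1+2\beta)}/\psi$. Since $K=\psi^{1/2+\beta}$, we get $\|H-f\|_*\leq K/2$ and $q\lesssim1/\psi$. Set
\[
t_0=\tau/2,\qquad t_1=t_0(1+q^{-1/2}),\qquad H_i=t_iH .
\]
Then $t_1-t_0\gtrsim\sqrt\psi$. Properties (a) and (b) hold because $t_i\leq\tau$ and $\tilde g\geq0$.

By \eqref{eq:alias}, $H_i$ and $t_i\tilde g$ have the same Fourier transform on $\Z$. So $Z_i$ is a linear function of $q$ independent $\mathcal N(0,t_i)$ variables, namely the coefficients of a cosine and a sine for each pair of atoms $\pm\omega$. This linear function does not depend on $i$. With $x=q^{-1/2}$, the Kullback--Leibler divergence of the law of $Z_1$ from that of $Z_0$ is therefore at most $\frac q2(x-\log(1+x))\leq\frac14$. Pinsker's inequality gives (c).
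\end{proof}

\subsection{Proof of the main results}

We write $Y_i=\Delta_{a,i}(X)/\sqrt{C\delta^\nu}$, $\rho=\rho_a$ and $e=e_{a,\delta}$. The sequence $(Y_i)$ has covariance $\rho+e$, and
\begin{equation}\label{eq:dec}
\frac{C_{a,n}}C-1=\frac{e(0)}{\rho(0)}+\frac{S_{n'}}{n'\rho(0)},\qquad S_N=\sum_{i=1}^N(Y_i^2-\E[Y_i^2]).
\end{equation}
Since $\Cov(Y_i^2,Y_j^2)=2\Cov(Y_i,Y_j)^2$,
\begin{equation}\label{eq:var}
\Var(S_N)=2\sum_{|k|<N}(N-|k|)(\rho(k)+e(k))^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Sufficiency follows from \eqref{eq:dec} and Lemma \ref{lem:qf}.

Conversely, assume that $T_n=\sqrt n(C_{a,n}/C-1)$ converges to $\mathcal N(0,v_a)$. As a polynomial of degree two in Gaussian variables, it satisfies $\E[T_n^4]\leq81\,\E[T_n^2]^2$ by hypercontractivity. Tightness and the Paley--Zygmund inequality show that $\E[T_n^2]$ is bounded. So $\E[T_n^4]$ is bounded, and the first two moments converge.

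Convergence of the mean gives $ne(0)^2\to0$. Let
\[
x_n(k)=(1-|k|/n')_+^{1/2}(\rho(k)+e(k)).
\]
Convergence of the variance and \eqref{eq:var} give $\|x_n\|_2\to\|\rho\|_2$. By Lemma \ref{lem:cov}(ii), $x_n\to\rho$ pointwise, and hence in $\ell^2$. Since $(1-|\cdot|/n')_+^{1/2}\rho$ also tends to $\rho$ in $\ell^2$, we obtain \eqref{eq:iff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textbf{1) Upper bound.} By \eqref{eq:var}, $\Var(S_N)$ is non-decreasing in $N$. For $1\leq N\leq n'$, split $S_{n'}$ into at most $2n'/N$ blocks of length at most $N$. Stationarity and the triangle inequality in $L^2$ give $\Var(S_{n'})\leq(2n'/N)^2\Var(S_N)$. By \eqref{eq:dec}, \eqref{eq:var} and Lemma \ref{lem:cov},
\[
\E\big[(C_{a,n}/C-1)^2\big]\lesssim e(0)^2+\frac1N\sum_{|k|<N}\big(\rho(k)^2+e(k)^2\big)\lesssim\frac1N+\psi^{1+2\beta_+}N^{2\beta_+}.
\]
Choose $N=\min(n',\lfloor1/\psi\rfloor)$.

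\textbf{2) The lower bound $1/n$.} By \eqref{eq:f0}, the spectral densities $Cf_0$, $C>0$, define processes of $\mathcal P(K)$. After a fixed invertible linear map, the data are $n$ independent $\mathcal N(0,C)$ variables. For any prior, the smallest posterior risk is
\begin{equation}\label{eq:bayes}
1-\E[C^{-1}\mid\text{data}]^2\big/\E[C^{-2}\mid\text{data}].
\end{equation}
If $1/C$ has a Gamma prior with shape $p$, this equals $1/(p+n/2+1)$. Letting $p\to0$ gives the classical bound
\begin{equation}\label{eq:cr}
\mathcal R_n\geq2/(n+2).
\end{equation}

\textbf{3) The lower bound $\psi$.} By Proposition \ref{prop:two}(a) and (b) and by \eqref{eq:f0}, the spectral measure $f_0+H_i$ defines a process of $\mathcal P(K)$ with scale $C_i=1+t_i\in[1,2]$. By (c), its restriction to $\delta\Z$ has the law of $W+Z_i$, where $W$ is independent of $Z_i$ and is sampled from the spectral density $f_0$. So the two laws $\PP_0,\PP_1$ of the data are within $1/2$ in total variation. For every estimator,
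\begin{equation}\label{eq:lecam}
\frac12\sum_{i=0,1}\PP_i\Big(|\widehat C-C_i|\geq\frac{C_1-C_0}2\Big)\geq\frac14 .
\end{equation}
Thus $\mathcal R_n\gtrsim(t_1-t_0)^2\gtrsim\psi$.

The processes in steps 2 and 3 are stationary and have $C^\infty$ remainders, so they satisfy $(\mathcal H_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
We choose $n_1<n_2<\cdots$ and denote by $t_{j,i},H_{j,i},Z_{j,i}$ the objects of Proposition \ref{prop:two} for $\delta=\delta_{n_j}$. Since $\epsilon_n=o(\sqrt{\psi_n})$, we can ensure that $K\delta_{n_j}^\gamma\leq1$ and $\epsilon_{n_j}\leq2^{-j-1}(t_{j,1}-t_{j,0})$. For a sequence $\theta=(\theta_j)_{j\geq1}$ of zeros and ones, set
\[
F_\theta=f_0+\sum_{j\geq1}2^{-j}H_{j,\theta_j},\qquad C_\theta=1+\sum_{j\geq1}2^{-j}t_{j,\theta_j}.
\]

The measure $F_\theta=\sum_j2^{-j}(f_0+H_{j,\theta_j})$ is non-negative. It is finite because it is tame and vanishes near zero. The function $r_G$ attached to $G=H_{j,i}-t_{j,i}f$ is $O(h^2)$ for each $j$, and it is $\lesssim|h|^s$ uniformly in $j$. By dominated convergence, $r_{F_\theta-C_\theta f}(h)=o(|h|^s)$. Also $\|F_\theta-C_\theta f\|_*\leq3K/4$. So $F_\theta$ defines a process of $\mathcal P(K)$ with scale $C_\theta$.

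The measure $F_\theta-2^{-j}H_{j,\theta_j}$ is non-negative and does not depend on $\theta_j$. On $\delta_{n_j}\Z$, the process therefore has the law of an independent sum $W+2^{-j/2}Z_{j,\theta_j}$, where the law of $W$ does not depend on $\theta_j$. Put
\[
p_j(\theta)=\PP_\theta\big(|\widehat C_{n_j}-C_\theta|\geq\epsilon_{n_j}\big),
\]
and let the $\theta_j$ be independent fair bits. Applying \eqref{eq:lecam} with the other bits fixed shows that $p_j(\theta)$ has mean at least $1/4$. By the reverse Fatou lemma, so does $\limsup_jp_j(\theta)$. Hence $\limsup_jp_j(\theta)\geq1/4$ for some $\theta$.
\end{proof}

\subsection{Proof of the results of Section \ref{sec:eff}}

\begin{proof}[Proof of Lemma \ref{lem:white}]
Let $M=D+\max(m,2)$ and $w(\omega)=2\pi(2-2\cos\omega)^Mf^\per(\omega)$. Since $2M>1+\nu$, the function $w$ is continuous on the circle. It is even, and positive away from $0$. Let $B_\ell$ be a Fej\'er mean of $1/(w+1/\ell)$ within uniform distance $1/\ell$ of this function. Then $B_\ell$ is a positive even trigonometric polynomial, and $wB_\ell\to1$ in $L^2$.

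The Fej\'er--Riesz theorem gives a real sequence $a^{(\ell)}$ with $|\hat a^{(\ell)}|^2=(2-2\cos\omega)^MB_\ell$. Lemma \ref{lem:cov}(i) and Parseval's identity conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
\textbf{1) Sufficiency.} Take any sequence of processes $X_n\in\mathcal P(K)$, and let $e=e_{a^{(\ell_n)},\delta_n}$. By Lemma \ref{lem:cov}(iii),
\[
ne(0)^2+\sum_{|k|<n'}e(k)^2\leq3\big(\Lambda_{\ell_n}^2n\psi_n\big)^{1+2\beta_+}\to0 .
\]
By Lemma \ref{lem:white}, Lemma \ref{lem:qf} applies with $\rho=\mathbf 1_{\{0\}}$. Together with \eqref{eq:dec} and $n'\sim n$, it gives convergence to $\mathcal N(0,2)$ and convergence of the second moment. Since the $X_n$ are arbitrary, both are uniform. With \eqref{eq:cr}, we get $n\mathcal R_n\to2$.

For necessity, we work along a subsequence on which $n\psi_n\geq c_0>0$, and we show that $\liminf n\mathcal R_n>2$. We rescale to $\delta=1$, so that $K$ now stands for $K\delta_n^\gamma$.

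\textbf{2) Necessity when $\beta\leq0$.} Use step 2 of the proof of Proposition \ref{prop:two}. The spectral measures $\vartheta(f_0+H_i)$, with $\vartheta>0$ and $i\in\{0,1\}$, define processes of $\mathcal P(K)$ with scale $\vartheta(1+t_i)$. The law of the data does not depend on $i$. Take $i$ uniform and, independently, $1/\vartheta$ Gamma with shape tending to zero. With $y=1/(1+t_i)$, formula \eqref{eq:bayes} gives
\[
\mathcal R_n\geq1-\frac n{n+2}\,\frac{\E[y]^2}{\E[y^2]}\geq\frac2{n+2}+\frac n{n+2}\,\frac{t_1^2}{16}.
\]
Since $t_1^2\gtrsim\psi_n$, the claim follows.

\textbf{3) Necessity when $\beta>0$.} Use the measure $H$ of \eqref{eq:H} with $N=\epsilon n$. We have $K\geq(c_0/n)^{1/2+\beta}$. So, for a small fixed $\epsilon$ and large $n$, we get $q\leq n/2$ and $\|H-f\|_*=O(K)$. Hence there is $x_0\in(0,1/8]$, independent of $n$, such that the measures
\[
C\big((1-x)f_0+xH\big),\qquad C>0,\quad x_0\leq x\leq4x_0,
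\]
are non-negative and define processes of $\mathcal P(K)$ with scale $C$.

On the grid, $H$ contributes a covariance matrix of rank at most $q$. After a linear map that does not depend on $(C,x)$, the data are therefore independent, with variances $C(1-x+x\lambda_i)$. All the $\lambda_i$ are non-negative, and at least half of them vanish.

Put $u_i(x)=(\lambda_i-1)/(1-x+x\lambda_i)$, and denote averages over $i$ by a bar. Then $|u_i|\leq1/x_0$ and $\bar u'=-\overline{u^2}\leq-1/2$. So $|\bar u(x_1)|\geq x_0/4$ for some $x_1\in\{2x_0,3x_0\}$. Let $\sigma=\bar u(x_1)/\overline{u^2}(x_1)$, which satisfies $|\sigma|\leq2/x_0$. In the submodel $C=1+z$, $x=x_1-\sigma z$, the Fisher information is
\[
I_n(z)=\frac12\sum_{i=1}^n\Big(\frac1{1+z}-\sigma u_i(x_1-\sigma z)\Big)^2 .
\]
The function $I_n/n$ is Lipschitz near $0$, uniformly in $n$, and
\[
I_n(0)=\frac n2\Big(1-\frac{\bar u(x_1)^2}{\overline{u^2}(x_1)}\Big)\leq\frac n2\Big(1-\frac{x_0^4}{16}\Big).
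\]
By the van Trees inequality \cite{GiL}, the maximal quadratic risk of any estimator of $z$ over $|z|\leq z_0$ is at least $(\sup_{|z|\leq z_0}I_n(z)+\pi^2/z_0^2)^{-1}$. Taking $z_0=n^{-1/4}$ gives $\liminf n\mathcal R_n\geq2/(1-x_0^4/16)>2$.
\end{proof}

\end{document}
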